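\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{{\mathbb Z}_q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cY}{{\cal Y}}

\title{Meeting the MAIS Bound over a Fixed Alphabet is Hard Even for Logarithmic Feedback Vertex Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An index coding (IC) problem with $n$ messages is described by a directed side-information graph. If $\tau$ vertices must be deleted to make the graph acyclic, every index code has length at least $MAIS=n-\tau$. The bound is always met when $\tau\leq 2$, and for larger $\tau$ one would like to recognize the graphs that meet it. We study this question for arbitrary, possibly nonlinear, codes in which each message is one symbol from an alphabet of fixed size $q$. For every $q\geq 2$ and $\epsilon>0$, we show that it is NP-complete even when a minimum feedback vertex set of size $\tau\leq\epsilon\log_2 n$ is given. It is also W[1]-hard with parameter $\tau$, and under the Exponential Time Hypothesis the exponent of $n$ in any algorithm must grow exponentially with $\tau$. In contrast, the question is fixed-parameter tractable for undirected graphs, and the exponent $O(\tau^2)$ suffices for scalar linear codes. It follows that, unless FPT $=$ W[1], Haviv's kernels for storage capacity and dual index coding have no analogue for directed graphs. The proof uses the duality between IC and network coding, together with a multicast network that forces prescribed nonlinear functions up to relabelling.
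\end{abstract}

\section{Introduction}
In index coding (IC) \cite{BiK}, a sender holds $n$ messages and broadcasts to $n$ receivers. Receiver $v$ wants the message $x_v$ and already knows some of the others. The \textit{side-information graph} $G$ has an edge $(u,v)$ whenever receiver $v$ knows $x_u$.

In this paper each message is a symbol from an alphabet of fixed size $q\geq 2$, which we take to be $\Z$. Binary messages of a fixed length correspond to $q$ a power of two. An \textit{index code} of length $l$ is any map ${\mathbb E}:\Z^n\rightarrow\Z^l$ such that each receiver can compute its message from ${\mathbb E}(x)$ and its side information. Let $\ell_q(G)$ be the least possible length. A \textit{feedback vertex set} is a set of vertices whose deletion makes $G$ acyclic, and $\tau$ is the least size of such a set. It is known \cite{BBJK} that
\begin{align}
\label{eqbound}
MAIS=n-\tau\leq\beta(G)\leq\ell_q(G),
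\end{align}
where $MAIS$ is the order of a maximum acyclic induced subgraph and $\beta(G)$ is the broadcast rate, the best rate attainable with arbitrarily long messages.

Ong \cite{Ong} proved that binary linear codes meet the bound (\ref{eqbound}) whenever $\tau\leq 2$. Choudhary, Gummadi and Krishnan \cite{CGK} showed that linear index codes of length $n-\tau$ are dual to linear network codes for a $\tau$-unicast network. By listing the configurations that this network can contain, they obtained binary codes of length $n-3$ for a class of graphs with $\tau=3$. They asked which graphs with $\tau=3$ have $\beta=MAIS$, and proposed applying the duality to further classes. We ask how far such a classification can be carried as $\tau$ grows and the alphabet stays fixed.

The classical hardness results for index coding and network coding (NC), such as \cite{Pee,LeL}, do not address this question. In their instances, $\tau$ or the number of receivers grows polynomially with the size. The known results for small $\tau$ are positive. Iwama et al.\ \cite{INPRY} decide scalar linear solvability of $k$-unicast networks in polynomial time when $k$ and the field are fixed. For undirected graphs, Haviv \cite{Hav} extended work of Dau, Skachek and Chee \cite{DSC} by giving kernels with $O(k)$ vertices for three problems: whether $\ell_q(G)\leq n-k$, whether the storage capacity is at least $k$, and whether the minrank is at most $n-k$. All three are therefore fixed-parameter tractable. Haviv asked whether these results extend to directed graphs.

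In this work we show that they do not extend for the first two problems, unless FPT $=$ W[1]. For every fixed $q\geq 2$, we prove the following about deciding whether $\ell_q(G)=MAIS$, given $G$ and a minimum feedback vertex set (Theorem \ref{main}).
\begin{itemize}
\item The problem is NP-complete on graphs with $\tau\leq\epsilon\log_2 n$, for every fixed $\epsilon>0$.
\item It is W[1]-hard with parameter $\tau$.
\item Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $F(\tau)\,n^{2^{o(\tau)}}$ for any computable $F$.
\end{itemize}
The same bounds hold for multicast NC over a fixed alphabet, where the parameter is the number of sources plus the number of receivers (Corollary \ref{cormulti}). For scalar linear codes the exponent is only $O(\tau^2)$ (Proposition \ref{linear}). All our hard instances have $\beta=MAIS$, so the hardness comes entirely from fixing the alphabet.

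The proof has two main steps. First, we construct a multicast network of constant size that has only one solution up to relabelling, and in which every balanced function of four symbols is computed. Multicast networks that need nonlinear binary codes were known \cite{DFZ}, but here we can prescribe the code, over any alphabet. Second, we use $O(\log\kappa)$ copies of this network to prescribe the permutation that a long path must apply to a symbol. The parity of this permutation imposes $\kappa^2$ separate conditions on the path, and these encode a clique of size $\kappa$.

Several ingredients are borrowed. Choices are stored as switching points on long paths, as in Slivkins' reduction for disjoint paths \cite{Sli}. Parity is a classical obstruction in reversible circuits \cite{Tof}, and our ladder resembles a construction of multiply controlled gates \cite{Bar}. The passage from multicast to unicast is due to Dougherty and Zeger \cite{DoZ}.

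Section \ref{sec2} collects the background. Section \ref{sec3} turns multicast networks into IC problems. Section \ref{sec4} proves that functions can be prescribed, and Section \ref{sec5} gives the reduction and the main theorem.

\subsection{Notations and Terminology}
We write $[m]=\{1,\dots,m\}$. For a statement $P$, $\one(P)$ is $1$ if $P$ holds and $0$ otherwise. The symbol $\oplus$ denotes addition modulo $2$, and $+$ between symbols is addition in $\Z$. The \textit{parity} of a permutation is $0$ if it is even and $1$ if it is odd. We write $\pi$ for the transposition of $\Z$ that exchanges $0$ and $1$. A vertex and the symbol it carries are denoted by the same letter. Implied constants may depend on $q$.

\section{Preliminaries}
\label{sec2}
\subsection{Storage codes}
A \textit{storage code} for $G$ \cite{Maz,ShD} is a set ${\cal C}\subseteq\Z^n$ on which each coordinate $x_v$ is a function of the coordinates at the in-neighbours of $v$. The \textit{storage capacity} $Cap_q(G)$ is the maximum of $\log_q|{\cal C}|$. A codeword is determined by its restriction to any feedback vertex set, because the other coordinates can be computed in topological order.

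\subsection{Multicast and multiple unicast network coding}
A \textit{network} is an acyclic directed graph with distinguished vertices, called \textit{sources}, that have no in-neighbours. A \textit{code} gives every other vertex a function, which computes one symbol from the symbols of its in-neighbours. Replacing each vertex by a coding edge, as in \cite{CGK}, gives the usual model with unit-capacity edges.

A \textit{$k$-unicast network} has $k$ sources and a sink $D_s$ for each source $s$. A code is \textit{feasible} if every $D_s$ always carries the symbol of $s$.

A \textit{multicast network} has $h$ sources and $t$ \textit{receivers}, where a receiver is a set of vertices. A code is \textit{feasible} if the symbols on each receiver determine all $h$ source symbols. Feeding the sources from one common node changes nothing, since they must then carry a bijective image of the messages.

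\begin{theorem}[\cite{LYC,Jag}]
\label{multicast}
Suppose that for each of the $t$ receivers there are $h$ vertex-disjoint paths from the sources to that receiver. Then there is a feasible linear code over every finite field with more than $t$ elements.
\end{theorem}

\subsection{The clique problem}
\label{secclique}
Deciding whether an undirected graph $\Gamma$ on $[N]$ has a clique of size $\kappa$ is NP-complete, and it is W[1]-hard with parameter $\kappa$. Under ETH it cannot be done in time $F(\kappa)N^{o(\kappa)}$ for any computable $F$ \cite{CHKX,Cyg}. By adding vertices adjacent to all others, we may assume that $\kappa$ is a power of two and $2\leq\kappa\leq N$.

We use the standard grid form of the problem \cite{Cyg}. For each \textit{cell} $(i,j)\in[\kappa]^2$, let
\[
E_{ij}=\begin{cases}
\{(u,u):u\in[N]\} & \text{if } i=j,\\
\{(u,v):uv\text{ is an edge of }\Gamma\} & \text{if } i\neq j.
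\end{cases}
\]
Then $\Gamma$ has a $\kappa$-clique if and only if there are $u_1,\dots,u_\kappa$ and $v_1,\dots,v_\kappa$ such that
\begin{align}
\label{eqgrid}
(u_i,v_j)\in E_{ij}\quad\text{for all } i,j\in[\kappa].
\end{align}

\section{From Multicast Network Coding to Index Coding}
\label{sec3}
Let $\cV$ be a feedback vertex set of $G$ of size $k$. Split each $s\in\cV$ into a source $s$, which keeps the outgoing edges, and a sink $D_s$, which keeps the incoming edges. The result is a $k$-unicast network $G_{NC}$. The following duality is known \cite{Rii,GaR}, and \cite[Theorem 4]{CGK} is its linear form. We include the short proof.

\begin{theorem}
\label{duality}
The following statements are equivalent.
\begin{enumerate}
\item $G_{NC}$ has a feasible code over $\Z$.
\item $\ell_q(G)\leq n-k$.
\item $Cap_q(G)\geq k$.
\end{enumerate}
Moreover, a feasible linear code over a field gives a scalar linear index code of length $n-k$ over that field.
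\end{theorem}
\begin{IEEEproof}
Assume (1). For a message vector $x$, let $\hat x$ be the vector of symbols in the network when the sources carry $x_\cV$. The sender broadcasts $x-\hat x$, which vanishes on $\cV$ and so has length $n-k$. Receiver $v$ obtains $\hat x_u$ for each in-neighbour $u$. It computes $\hat x_v$ with the function of $v$, or of $D_v$ if $v\in\cV$, and then recovers $x_v$. This proves (2), and the same construction proves the last statement.

If (2) holds, some fibre of the encoder has at least $q^k$ elements. Every fibre is a storage code, so (3) holds.

If (3) holds, some storage code restricts bijectively onto $\Z^{\cV}$. Its recovery functions form a feasible code for $G_{NC}$.
\end{IEEEproof}

Now let $\cN$ be a multicast network with $h$ sources. A \textit{demand} is a pair $(x,U)$, where $U$ is a receiver and $x$ is a source not in $U$. Let $d$ be the number of demands, and assume that every source occurs in one. For each source $x$, with demands $(x,U_1),\dots,(x,U_m)$, we extend $\cN$ as in \cite{DoZ}.
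\begin{itemize}
\item Put $o_0=x$. For each $i\in[m]$, add a source $z_i$, a vertex $\mu_i$ with in-neighbours $o_{i-1},z_i$, and a vertex $o_i$ with in-neighbours $\mu_i,z_i$.
\item For each $i\in[m]$, add a sink $D_{z_i}$ with in-neighbours $\{\mu_i\}\cup U_i$.
\item Add a sink $D_x$ with in-neighbour $o_m$.
\end{itemize}
This is an $(h+d)$-unicast network. Identifying each sink with its source gives a loopless side-information graph $G(\cN)$. The $h+d$ sources form a feedback vertex set of $G(\cN)$, and the network just built is the corresponding $G_{NC}$.

\begin{lemma}
\label{convert}
This network $G_{NC}$ has a feasible code over $\Z$ if and only if $\cN$ has one. If $\cN$ has a feasible linear code over a field, then so does $G_{NC}$.
\end{lemma}
\begin{IEEEproof}
Given a feasible code for $\cN$, let $\mu_i=x+z_i$ and $o_i=x$. The sink $D_{z_i}$ computes $x$ from $U_i$ and subtracts it from $\mu_i$. Over a field, this preserves linearity.

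Conversely, take a feasible code for $G_{NC}$. The vertices of $\cN$ have no new in-neighbours, so the code restricts to a code for $\cN$. Fix a source $x$ of $\cN$. The symbol $o_m$ determines $x$. If $o_i$ determines $x$, then so does $o_{i-1}$, because $o_{i-1}$ does not depend on $z_i$ and setting $z_i=0$ makes $o_i$ a function of $o_{i-1}$. Each $o_i$ is a single symbol, so it is a permutation of $x$.

Hence $\mu_i=\phi(x,z_i)$ for some function $\phi$. This function is injective in $x$, since $(\mu_i,z_i)$ determines $o_i$. It is bijective in $z_i$, since $D_{z_i}$ recovers $z_i$ and the symbols on $U_i$ do not depend on $z_i$.

Suppose that two inputs of $\cN$, with values $x$ and $x'$ at our source, give the same symbols on $U_i$. Choose $z'$ with $\phi(x',z')=\phi(x,0)$. The sink $D_{z_i}$ sees the same symbols in both cases, so $z'=0$, and therefore $x=x'$. Thus every demand is met.
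\end{IEEEproof}

For comparison with our lower bounds, we record an explicit form of the result of \cite{INPRY}. It is not used later.

\begin{proposition}
\label{linear}
Let $q$ be a prime power. Given a minimum feedback vertex set, one can decide in time $(nq^\tau)^{O(\tau^2)}$ whether $G$ has a scalar linear index code of length $n-\tau$ over ${\mathbb F}_q$.
\end{proposition}
\begin{IEEEproof}
By \cite[Theorem 4]{CGK}, we must decide whether $G_{NC}$ has edge coefficients whose $\tau\times\tau$ transfer matrix is the identity. Consider a solution with the fewest nonzero coefficients. Order the vertices topologically, with the sources first and the sinks last. Take the cut formed by the edges leaving a prefix that contains all sources and no sink.

Every source--sink path uses exactly one edge of this cut, so the transfer matrix is linear in the coefficients on the cut. If more than $\tau^2$ of them were nonzero, a linear dependence would let us make one more of them zero. Hence at most $\tau^2$ edges of the cut carry a nonzero vector of ${\mathbb F}_q^\tau$. Each cut thus has at most $(n^2q^\tau+1)^{\tau^2}$ states, and dynamic programming along the order decides the question.
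\end{IEEEproof}

\section{Forcing Nonlinear Functions}
\label{sec4}
Let $\Omega=\Z^4$ and $m=q^3$. A function $f:\Omega\rightarrow\Z$ is \textit{balanced} if it takes every value $m$ times. Let $\cB$ be the set of balanced functions. Since $m\geq 8$, every function defined on at most six points of $\Omega$ extends to a balanced function. A family of functions on $\Omega$ is \textit{separating} if any two distinct points are distinguished by one of its members.

Consider a network with one vertex for each $f\in\cB$ and one receiver for each separating family. The next lemma says that the obvious code for this network is the only one, up to relabelling.

\begin{lemma}
\label{rigid}
Let $Y_f:\Omega\rightarrow\Z$, for $f\in\cB$, be functions such that $Y_f=f$ for the four coordinate functions, and
\begin{align}
\label{eqsep}
(Y_f)_{f\in U}\text{ is separating whenever }U\subseteq\cB\text{ is}.
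\end{align}
\begin{enumerate}
\item There are permutations $g_1,\dots,g_4$ and $\rho_f$ of $\Z$ such that, for all $f$ and $x$,
\[
Y_f(x)=\rho_f\big(f(g_1x_1,g_2x_2,g_3x_3,g_4x_4)\big).
\]
\item If (\ref{eqsep}) still holds when one function $Y_f$ is replaced by $Y':\Omega\rightarrow\Z$, then $Y'=\rho\circ Y_f$ for a permutation $\rho$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $R\subseteq\Omega$, let $\cB(R)$ be the set of $f\in\cB$ that are constant on $R$. Let $\cY(R)$ be the set of $f\in\cB$ for which $Y_f$ is constant on $R$. By symmetry, $|\cB(R)|$ depends only on $|R|$. Call it $b_2$ for pairs and $b_3$ for triples, so that $b_3<b_2$. Double counting gives
\begin{align}
\label{eqcount}
\binom{|\Omega|}{j}b_j=|\cB|\,q\binom{m}{j},\qquad j=2,3.
\end{align}

\textit{Pairs.} Let $P$ be a pair of points. By (\ref{eqsep}), the family $\cY(P)$ is not separating. Hence $\cY(P)\subseteq\cB(P^*)$ for some pair $P^*$, and
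\begin{align}
\label{eqpair}
|\cY(P)|\leq b_2.
\end{align}
By convexity, each $Y_f$ is constant on at least $q\binom m2$ pairs, with equality only if it is balanced. By (\ref{eqcount}), the average of $|\cY(P)|$ is therefore at least $b_2$. So equality holds throughout: every $Y_f$ is balanced, and $\cY(P)=\cB(P^*)$ for every $P$.

\textit{Triples.} Let $R$ be a triple, with pairs $P_1,P_2,P_3$. Then
\[
\cY(R)=\cB(P_1^*)\cap\cB(P_2^*)\subseteq\cB(P_3^*).
\]
It follows that the two points of $P_3^*$ are connected in the graph with edges $P_1^*$ and $P_2^*$. Otherwise some function on these at most six points would be constant on $P_1^*$ and on $P_2^*$ but not on $P_3^*$, and it would extend to a balanced function.

The same holds with the indices permuted. Hence $P_1^*,P_2^*,P_3^*$ are either all equal or the three sides of a triangle, and $|\cY(R)|$ is $b_2$ or $b_3$ respectively. Every $Y_f$ is balanced, so by (\ref{eqcount}) the average of $|\cY(R)|$ is $b_3$. Thus every triple gives a triangle.

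\textit{Points.} Fix $x\in\Omega$. The pairs $\{x,x'\}^*$ with $x'\neq x$ are distinct and pairwise intersecting. There are more than three of them, so they have a common point $g(x)$. If $g(x)=g(x')$ with $x\neq x'$, this point would lie on all three sides of the triangle given by any triple containing $x$ and $x'$, which is impossible. Hence $g$ is a permutation of $\Omega$, and $\{x,x'\}^*=\{g(x),g(x')\}$.

We have shown that $Y_f(x)=Y_f(x')$ if and only if $f(g(x))=f(g(x'))$. So $Y_f=\rho_f\circ f\circ g$ for a permutation $\rho_f$. Taking $f$ to be the $i$th coordinate function shows that the $i$th coordinate of $g(x)$ is a permutation of $x_i$. This proves (1).

For (2), suppose that $Y'$ is constant on a pair $P$ and $Y_f$ is not. The replacement then enlarges $\cY(P)$ to $b_2+1$ elements. This contradicts (\ref{eqpair}), whose proof used only (\ref{eqsep}). So $Y_f$ is a function of $Y'$. Since $Y_f$ takes $q$ values, that function is a permutation.
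\end{IEEEproof}

\section{Hard Instances with Logarithmic $\tau$}
\label{sec5}
Let $\textsc{Tight}_q$ be the following problem. The input is a side-information graph $G$ on $n$ vertices and a feedback vertex set of size $k$. The question is whether $\ell_q(G)\leq n-k$. By Theorem \ref{duality}, this is the same as asking whether $Cap_q(G)\geq k$.

\begin{theorem}
\label{main}
Fix an integer $q\geq 2$.
\begin{enumerate}
\item For every fixed $\epsilon>0$, $\textsc{Tight}_q$ is NP-complete on inputs with $k\leq\epsilon\log_2 n$.
\item $\textsc{Tight}_q$ is W[1]-hard with parameter $k$.
\item There is $\delta>0$, depending on $q$, such that under ETH no algorithm solves $\textsc{Tight}_q$ in time $F(k)\,n^{O(2^{\delta k})}$ with $F$ computable.
\end{enumerate}
The three lower bounds hold even when $k=\tau$ and $G$ has a scalar linear index code of length $MAIS$ over every finite field with at least $\tau$ elements.
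\end{theorem}

To prove the theorem, we build a multicast network $\cN$ from an instance $(\Gamma,\kappa)$ as in Section \ref{secclique}. Propositions \ref{complete} and \ref{sound} show that $\cN$ has a feasible code over $\Z$ exactly when $\Gamma$ has a $\kappa$-clique.

\subsection{The network}
Put $M=4+2\log_2\kappa$. Fix a bijection between the $\kappa^2$ cells and the \textit{addresses} $\xi=(\xi_5,\dots,\xi_M)\in\{0,1\}^{M-4}$.

The network has two \textit{sides}, $\sigma=0$ and $\sigma=1$. Each side has a ladder, which prescribes a permutation, and a collector, which must apply it. The two sides share a set of chains, which store the vertices of the clique.

\textit{Sources.} For each \textit{colour} $r\in[4]$ there are three sources $a_r,b_r,c_r$. For $5\leq l\leq M$ there are two sources $w_{l,0},w_{l,1}$. In addition, each side has its own sources $y_0,\dots,y_M$. We omit $\sigma$ from the notation when one side is under discussion.

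\textit{Tests.} Colour $r$ is \textit{early} on side $\sigma$ if $r+\sigma$ is odd, and \textit{late} otherwise. On each side we define $M$ disjoint pairs of sources $W_l$, with tests $e_l=e_l(W_l)\in\{0,1\}$.
\begin{itemize}
\item For an early colour $r$, let $W_r=(a_r,c_r)$ and $e_r=\one(a_r=c_r)$.
\item For a late colour $r$, let $W_r=(a_r,b_r)$ and $e_r=\one(a_r=b_r=0)$.
\item For $l\geq5$, let $W_l=(w_{l,0},w_{l,1})$ and $e_l=\one(w_{l,0}=0)\oplus\one(w_{l,1}=0)$.
\end{itemize}
Expanding the product of the last $M-4$ tests gives one term for each cell:
\begin{align}
\label{eqaddress}
\prod_{l=5}^M e_l=\bigoplus_{\xi}\prod_{l=5}^M\one(w_{l,\xi_l}=0).
\end{align}

\textit{Ladders.} On each side, define functions of $(s,y,W)\in\Omega$ by
\begin{align*}
f_l(s,y,W)&=y+e_l(W)\,s\qquad(1\leq l<M),\\
f_M(s,y,W)&=\pi^{e_M(W)\one(s=0)}(y).
\end{align*}
They are bijective in $y$, and so balanced. Put $s_0=y_0$. For $l=1,\dots,M$ we add the following \textit{gadget}, whose four \textit{inputs} are the vertices $(s_{l-1},y_l,W_l)$.
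\begin{itemize}
\item For a coordinate function $f$, let $v_f$ be the corresponding input. For every other $f\in\cB$, let $v_f$ be a new vertex whose in-neighbours are the four inputs. Put $s_l=v_{f_l}$.
\item Let $X_l$ be the set of all sources of $\cN$ except $y_{l-1}$, $y_l$ and the two sources in $W_l$. For each separating $U\subseteq\cB$, add the receiver $\{v_f:f\in U\}\cup X_l$.
\end{itemize}

\textit{Chains.} For each $r\in[4]$ and $i\in[\kappa]$, the \textit{chain} $(r,i)$ is a path $p_0,p_1,\dots,p_N$ with $p_0=a_r$. Each $p_u$ with $u\geq1$ is a new vertex whose in-neighbours are $p_{u-1}$ and $b_r$. The four chains of the cell $(i,j)$ are $(1,i)$, $(2,i)$, $(3,j)$ and $(4,j)$.

On a given side, the \textit{tap} of $u\in[N]$ on a chain is $p_{u-1}$ if the colour of the chain is early, and $p_u$ if it is late.

\textit{Collectors.} The \textit{collector} of a side is a path starting at $y_M$. Its other vertices are new, and come in any order. There is one \textit{helper}, and there is one \textit{item} for each cell $(i,j)$ and each $(u,v)\in E_{ij}$. Besides its predecessor on the path, each of them has the following \textit{side inputs}.
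\begin{itemize}
\item The helper sees all sources except $y_0$ and $y_M$.
\item The item $(u,v)$ of the cell $(i,j)$ with address $\xi$ sees the sources $y_0,\dots,y_{M-1}$, the sources $c_1,\dots,c_4$, and $w_{l,\xi_l}$ for $5\leq l\leq M$. It also sees the taps of $u$ on the chains $(1,i),(2,i)$, and the taps of $v$ on the chains $(3,j),(4,j)$.
\end{itemize}
Let $B$ be the last vertex of the collector. For each receiver of gadget $M$ that contains $s_M$, add a second receiver in which $s_M$ is replaced by $B$.

Finally, discard the receivers that contain all the sources, since they impose no condition. This completes $\cN$. It is acyclic and can be built in polynomial time.

The network has $h=O(M)$ sources and $t\leq 2(M+1)2^{|\cB|}=O(M)$ receivers. Each receiver omits between one and four sources, so $t\leq d\leq4t$. Every source lies outside some $X_l$, and the balanced functions other than the coordinates form a separating family. Hence every source occurs in a demand, and $G(\cN)$ is defined.

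\subsection{From a clique to a code}
\begin{proposition}
\label{complete}
If $\Gamma$ has a $\kappa$-clique, then $\cN$ has a feasible code over $\Z$. For every $\Gamma$, the network $\cN$ has a feasible linear code over each finite field with more than $t$ elements.
\end{proposition}
\begin{IEEEproof}
Let every $v_f$ compute $f$. A receiver of gadget $l$ that does not contain $B$ then learns $s_{l-1}$, $y_l$, $W_l$ and $X_l$. Given $X_l$, the symbol $s_{l-1}$ determines $y_{l-1}$. So this receiver learns all the sources. The remaining receivers succeed whenever $B=s_M$.

Let $H$ be the value that $e_M\one(s_{M-1}=0)$ takes when $y_0$ is replaced by $0$, and put
\[
\Delta=\one\Big(\sum_{l=0}^{M-1}y_l=0\Big)\oplus\one\Big(\sum_{l=1}^{M-1}y_l=0\Big).
\]
If $e_1=\dots=e_{M-1}=1$, then $s_{M-1}=y_0+\dots+y_{M-1}$. Otherwise $s_{M-1}$ does not depend on $y_0$. Therefore
\begin{align}
\label{eqcontrol}
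e_M\one(s_{M-1}=0)=H\oplus\Delta\prod_{l=1}^M e_l.
\end{align}
The helper can compute $H$. Let it apply $\pi^H$ to the symbol of its predecessor.

Suppose that $u_1,\dots,u_\kappa$ is a clique. On the chain $(r,i)$, let $p_u=a_r$ for $u<u_i$, and let $p_u=1-\one(a_r=b_r=0)$ for $u\geq u_i$. In each cell $(i,j)$, consider the item $(u_i,u_j)$. Its tap of an early colour $r$ carries $a_r$, and its tap of a late colour $r$ carries $1-e_r$. So it can compute
\[
\Delta\,e_1e_2e_3e_4\prod_{l=5}^M\one(w_{l,\xi_l}=0),
\]
where $\xi$ is the address of the cell. Let it apply $\pi$ when this bit is $1$ and the identity otherwise. Let all other items forward the symbol of their predecessor. By (\ref{eqaddress}) and (\ref{eqcontrol}), we get $B=s_M$ on both sides. This proves the first statement.

For an arbitrary $\Gamma$, keep the same gadgets and helpers, and let all items and chain vertices forward. By (\ref{eqcontrol}), on each side $B=s_M$ unless $e_1e_2e_3e_4=1$, which happens for a fraction $q^{-6}$ of the inputs. So every receiver decodes correctly on more than $q^{h-1}$ inputs.

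If fewer than $h$ vertices met all paths from the sources to a receiver, that receiver would see at most $q^{h-1}$ different tuples. Hence there is no such set of vertices. Menger's theorem and Theorem \ref{multicast} now give the second statement.
\end{IEEEproof}

\subsection{From a code to a clique}
\begin{proposition}
\label{sound}
If $\cN$ has a feasible code over $\Z$, then $\Gamma$ has a $\kappa$-clique.
\end{proposition}
\begin{IEEEproof}
Fix a feasible code. In Steps 1--4 we also fix a side.

\textit{Step 1: The ladder.} We show by induction that $s_l$ depends only on $y_0,\dots,y_l,W_1,\dots,W_l$ and is bijective in $y_l$. This is clear for $l=0$.

Assume it for $l-1$, and fix the symbols on $X_l$. The four inputs of gadget $l$ are then in bijection with the four remaining sources, so they range over all of $\Omega$. Let $Y_f$ be the function of these inputs that $v_f$ carries. The receivers of the gadget decode, so (\ref{eqsep}) holds. By Lemma \ref{rigid}(1),
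\begin{align}
\label{eqladder}
s_l&=\rho_l\big(g_{l,2}(y_l)+\tilde e_l\,g_{l,1}(s_{l-1})\big)\quad(l<M),\\
\label{eqlast}
s_M&=\rho_M\circ\pi^{\tilde e_M\one(s_{M-1}=s^*)}\circ g_{M,2}\,(y_M).
\end{align}
Here the $\rho_l$ and $g_{l,i}$ are fixed permutations, $s^*=g_{M,1}^{-1}(0)$, and $\tilde e_l=\tilde e_l(W_l)$ is the test $e_l$ with its two arguments relabelled by $g_{l,3}$ and $g_{l,4}$. This completes the induction.

For fixed $X_M$, the symbol $B$ is also a function of the four inputs of gadget $M$. By Lemma \ref{rigid}(2), it is obtained from $s_M$ by a permutation that depends only on $X_M$.

\textit{Step 2: A parity identity.} Fix all sources except $y_M$. By Step 1, the map $y_M\mapsto B$ is a permutation with parity $\tilde e_M\one(s_{M-1}=s^*)\oplus\eta(X_M)$, for some function $\eta$.

No side input of the collector depends on $y_M$. Hence $y_M\mapsto B$ is a composition of maps $\Z\rightarrow\Z$, one for each new vertex $z$ of the collector, and each of these maps must be a permutation. Let $\varepsilon_z$ be the parity of the map at $z$. It is a function of the side inputs of $z$. We obtain the identity
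\begin{align}
\label{eqparity}
\bigoplus_z\varepsilon_z=\tilde e_M\one(s_{M-1}=s^*)\oplus\eta(X_M).
\end{align}

\textit{Step 3: Thresholds and test sets.} On a chain of colour $r$, each $p_u$ is a function $p_u(a_r,b_r)$. The \textit{threshold} $\theta$ of the chain is the least $u\in[N]$ such that $p_u(\cdot,b)$ is not injective for some $b$. If there is no such $u$, put $\theta=N+1$. The threshold does not depend on the side, and it has two properties.
\begin{enumerate}
\item[(a)] For $u<\theta$, the map $p_u(\cdot,b)$ is a permutation for every $b$.
\item[(b)] There are $a\neq a'$ and $b$ such that $p_u(a,b)=p_u(a',b)$ for all $u$ with $\theta\leq u\leq N$.
\end{enumerate}
Property (b) holds because $p_{u+1}$ is a function of $p_u$ and $b_r$. It is vacuous if $\theta=N+1$.

Fix a cell, with address $\xi$. We shall sum (\ref{eqparity}) modulo $2$ over a product set $T=T_0\times T_1\times\dots\times T_M$. The factor $T_0$ gives the value of $y_0$. The factor $T_r$ gives $(a_r,b_r,c_r)$ for $r\in[4]$, and $T_l$ gives $W_l$ for $l\geq5$. All other sources are set to $0$.
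\begin{itemize}
\item When $\tilde e_1=\dots=\tilde e_{M-1}=1$, equation (\ref{eqladder}) gives $s_{M-1}=\psi(y_0)$ for one fixed permutation $\psi$. Let $T_0$ consist of $\psi^{-1}(s^*)$ and one other symbol.
\item For an early colour $r$, take $a,a',b$ from (b) for the cell's chain of colour $r$. There is a unique $c$ with $\tilde e_r(a,c)=1$, and it satisfies $\tilde e_r(a',c)=0$. Let $T_r=\{(a,b,c),(a',b,c)\}$.
\item For a late colour $r$, the test $\tilde e_r$ equals $1$ at a unique pair $(a^*,b^*)$. Let $T_r=\Z\times\{b^*,b^*+1\}\times\{0\}$.
\item For $l\geq5$, write $\tilde e_l=\one(w_{l,0}=w_0^*)\oplus\one(w_{l,1}=w_1^*)$. Let $T_l$ consist of the two pairs in which $w_{l,\xi_l}\in\{w^*_{\xi_l},w^*_{\xi_l}+1\}$ and the other source is $0$.
\end{itemize}
In each case, $\bigoplus_{T_l}\tilde e_l=1$ for $l\in[M]$.

\textit{Step 4: Summing the identity.} Consider the right side of (\ref{eqparity}). The term $\eta(X_M)$ sums to $0$ over $T$, since it does not depend on $W_M$ and $|T_M|=2$.

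The sum of the other term over $T_0$ is $\tilde e_1\cdots\tilde e_M$. Indeed, if $\tilde e_l=0$ for some $l<M$, then $s_{M-1}$ does not depend on $y_0$ and the two terms cancel. Otherwise exactly one element of $T_0$ gives $s_{M-1}=s^*$. Summing over the remaining factors, we find that the right side sums to $1$ over $T$. Hence some vertex $z$ of the collector satisfies
\begin{align}
\label{eqactive}
\bigoplus_{T}\varepsilon_z=1.
\end{align}

The sum in (\ref{eqactive}) would vanish if the sum over any one factor of $T$ vanished identically. This restricts $z$ in four ways.
\begin{itemize}
\item The vertex $z$ is not the helper. The helper does not see $y_0$, so its sum over $T_0$ vanishes.
\item The vertex $z$ is not an item of a cell with address $\xi'\neq\xi$. If $\xi'_l\neq\xi_l$, the side inputs of such an item do not depend on $w_{l,\xi_l}$, so its sum over $T_l$ vanishes. Thus $z$ is an item of our cell. It sees $(a_r,b_r,c_r)$ only through $c_r$ and its tap of colour $r$.
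\item If $z$ has the tap $p_{u-1}$ on an early chain with threshold $\theta$, then $u\leq\theta$. Otherwise, by (b), the two points of $T_r$ give $z$ the same side inputs.
\item If $z$ has the tap $p_u$ on a late chain with threshold $\theta$, then $u\geq\theta$. Otherwise, by (a), the tap takes each value exactly twice on $T_r$, while $c_r$ is constant.
\end{itemize}

\textit{Step 5: The clique.} Let $(u_{ij}^\sigma,v_{ij}^\sigma)\in E_{ij}$ be the item found in Step 4 for the side $\sigma$ and the cell $(i,j)$. Let $\theta_{r,i}$ be the threshold of the chain $(r,i)$. Colour $1$ is early on side $0$ and late on side $1$, and the reverse holds for colour $2$. Therefore
\[
u^0_{ij}\leq\theta_{1,i}\leq u^1_{ij}\leq\theta_{2,i}\leq u^0_{ij}.
\]
So $u^0_{ij}=\theta_{1,i}$ for every $j$. Colours $3$ and $4$ give $v^0_{ij}=\theta_{3,j}$ for every $i$ in the same way. Thus $u_i=\theta_{1,i}$ and $v_j=\theta_{3,j}$ satisfy (\ref{eqgrid}).
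\end{IEEEproof}

\subsection*{Proof of Theorem \ref{main}}
Given $(\Gamma,\kappa)$, construct $G=G(\cN)$ with its feedback vertex set of size $k=h+d$. This takes polynomial time, and
\[
t<k\leq C_q\log_2\kappa
\]
for a constant $C_q$. By Theorem \ref{duality}, Lemma \ref{convert} and Propositions \ref{complete} and \ref{sound}, we have $\ell_q(G)\leq n-k$ if and only if $\Gamma$ has a $\kappa$-clique.

The linear statements of the same results show that $G$ always has a scalar linear index code of length $n-k$ over each finite field with at least $k$ elements. By (\ref{eqbound}), this forces $k=\tau$.

Statement (2) follows because $k$ is bounded by a function of $\kappa$.

For (3), take $\delta=1/(2C_q)$, so that $2^{\delta k}\leq\sqrt{\kappa}$. An algorithm with the stated running time would solve the clique problem in time $F'(\kappa)N^{O(\sqrt\kappa)}$ with $F'$ computable, which contradicts ETH.

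For (1), add isolated vertices until $n\geq\kappa^{C_q/\epsilon}$. The size stays polynomial, and now $k\leq\epsilon\log_2 n$. Isolated vertices change neither $\tau$ nor the feasibility of $G_{NC}$, so we obtain NP-hardness.

For membership in NP, a certificate is a storage code with $q^k\leq n^{\epsilon\log_2 q}$ words. To check it, we verify that any two words that agree on the in-neighbours of a vertex also agree on that vertex. \hfill$\blacksquare$

\begin{corollary}
\label{corhaviv}
Fix $q\geq2$. For directed graphs, deciding whether $Cap_q(G)\geq k$ and deciding whether $\ell_q(G)\leq n-k$ are both W[1]-hard with parameter $k$. Neither problem has a kernel of any computable size, unless FPT $=$ W[1].
\end{corollary}
\begin{IEEEproof}
Both problems contain $\textsc{Tight}_q$. A decidable problem with a kernel is fixed-parameter tractable.
\end{IEEEproof}

\begin{corollary}
\label{cormulti}
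Fix $q\geq 2$. The three lower bounds of Theorem \ref{main} hold, with $k=h+t$, for deciding whether an acyclic multicast network has a feasible code over $\Z$.

Moreover, with no complexity assumption, there are multicast networks with $h+t$ arbitrarily large that have a feasible code over $\Z$, and in which every such code has $2^{\Omega(h+t)}$ encoding vertices. Here a vertex is encoding if its symbol is not a function of the symbol of any single in-neighbour.
\end{corollary}
\begin{IEEEproof}
For the first statement, use $\cN$ in place of $G(\cN)$ in the proof above.

For the second, let $\Gamma$ be the complete graph on $\kappa$ vertices. Step 4 gives $2\kappa^2=2^{\Omega(h+t)}$ distinct items that satisfy (\ref{eqactive}). Each of them permutes the symbol of its predecessor, and the parity of this permutation is not constant because $|T|$ is even. So its symbol is not a function of the predecessor alone. It is not a function of a side input either, since it depends on $y_M$.
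\end{IEEEproof}

When the alphabet may be chosen freely, $h^3t^2$ encoding nodes always suffice \cite{LSB}. Fixing the alphabet can therefore increase this number exponentially.

\section{Discussion}
The duality between IC and NC leads to an algorithm with exponent $O(\tau^2)$ for scalar linear codes. We have shown that for arbitrary codes over a fixed alphabet it leads to NP-completeness at $\tau=O(\log n)$. Nonlinear codes cost more because $O(\tau)$ sources give a space of functions of exponential dimension, and one parity condition can impose exponentially many separate requirements.

Our results have three limits. The constant $C_q$ is very large, so they do not settle the case $\tau=3$ raised in \cite{CGK}. They give no hardness for the broadcast rate, since all our instances have $\beta=MAIS$. They also leave open Haviv's question for the minrank, because Lemma \ref{rigid} forces nonlinear functions.

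It also remains open whether $\textsc{Tight}_q$ can be solved in polynomial time for each fixed $k$. If it can, then under ETH the degree of the polynomial must grow at least exponentially with $k$.

\end{document}
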